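# Nearly Tight Lower Bounds on Generalization for Asymptotically Stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** Kuznetsov and Mohri (2017) bound the generalization gap of an asymptotically stationary process by the Rademacher complexity of a sub-sample. This paper determines how far such bounds can be improved. For every countable hypothesis set with a bounded loss, every limit distribution and every prescribed mixing rate, we prove a lower bound on the largest expected two-sided gap over all admissible, possibly non-stationary, processes. We match it with an upper bound to within a factor $O(\log^3 T)$, where $T$ is the sample size. The answer is a Rademacher complexity in which an adversary selects a small fraction of an i.i.d. sample. The adversary is adaptive when mixing constrains one future observation at a time, and oblivious under ordinary $\beta$-mixing. As a consequence, we find the optimal exponents for algebraic mixing. We also exhibit hypothesis sets and mixing rates for which the two kinds of mixing give polynomially different gaps.

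**Keywords** Lower bounds · generalization bounds · mixing · asymptotic stationarity · Rademacher complexity · smoothed adversaries

## 1 Introduction

Let $H$ be a countable hypothesis set, $\mathcal Z$ a standard Borel space and $\ell\colon H\times\mathcal Z\to[0,1]$ a measurable loss. A learner observes $Z_1,\dots,Z_T$ from a doubly infinite process whose long-run distribution is $\Pi$. Write $\mathcal L_\Pi(h)=\mathbb E_\Pi[\ell(h,Z)]$. We study the generalization gap
$$\Phi=\sup_{h\in H}\Big|\mathcal L_\Pi(h)-\frac1T\sum_{t=1}^T\ell(h,Z_t)\Big|.$$
If the loss class is closed under $\ell\mapsto1-\ell$, as in all the examples we construct, the absolute value can be dropped.

Following Agarwal and Duchi (2013), Kuznetsov and Mohri (2017) call the process *asymptotically stationary* if one of the coefficients
$$\beta_\Pi(i)=\sup_t\mathbb E\,\|\mathbf P_{t+i}(\cdot|\mathbf Z_{-\infty}^t)-\Pi\|_{\rm TV},\qquad \phi_\Pi(i)=\sup_t\operatorname{ess\,sup}\|\mathbf P_{t+i}(\cdot|\mathbf Z_{-\infty}^t)-\Pi\|_{\rm TV}$$
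tends to zero. For a doubly infinite process, this forces every $Z_t$ to have law $\Pi$. We call these *one-point* coefficients, since they involve a single future observation. The ordinary coefficient $\beta(i)$ involves the whole future. It is the supremum over $t$ of the total variation distance between the joint law of $(\mathbf Z_{-\infty}^t,\mathbf Z_{t+i}^\infty)$ and the product of the two marginals.

Theorem 4 of Kuznetsov and Mohri (2017) controls the gap by the Rademacher complexity of $T/a$ i.i.d. points, provided $T\beta_\Pi(a)$ is smaller than the failure probability. Suppose the complexity of $n$ points is of order $n^{-\gamma}$ and the coefficients decay like $i^{-d}$. The resulting rate is $T^{-\gamma(1-1/d)}$, up to logarithms, and it requires $d>1$. The same authors state that all their results remain valid with one-point coefficients. Two questions follow. What is the best bound that these assumptions allow? Is one-point mixing as good for generalization as ordinary mixing?

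To make the questions precise, fix a *profile* $1=\epsilon_1\ge\epsilon_2\ge\cdots$ tending to zero. A sequence of coefficients *obeys* the profile if its value at each lag $i\ge1$ is at most $\epsilon_{i+1}$. Thus $\epsilon_a$ limits the dependence between the two ends of a block of length $a$. Let $G_\beta$, $G_\phi$ and $G_\circ$ be the suprema of $\mathbb E[\Phi]$ over processes with marginals $\Pi$ for which $\beta_\Pi$, $\phi_\Pi$ and $\beta$, respectively, obey the profile. These processes need not be stationary.

Our main result holds for every $H$, $\Pi$, profile and $T\ge2$:
$$\begin{aligned}
G_\beta&\approx\Gamma_\beta:=\max_a\ \mathfrak R_{\lceil T/a\rceil}(\epsilon_a),\\
G_\phi&\approx\Gamma_\phi:=\max_a\ \mathfrak R_{\lceil T/(a\epsilon_a)\rceil}(\epsilon_a),\\
G_\circ&\approx\Gamma_\circ:=\max_a\ \mathfrak R^\circ_{\lceil T/a\rceil}(\epsilon_a).
\end{aligned}\tag{1}$$
The maxima run over $1\le a\le T$ with $\epsilon_a>0$, and $G\approx\Gamma$ means $\Gamma/36\le G\le C\,\Gamma\log^3T$. Throughout, $C$ denotes an absolute constant. The quantity $\mathfrak R_m(\epsilon)$ is the Rademacher complexity of $m$ i.i.d. points when an adaptive adversary keeps a fraction $\epsilon$ of them, and $\mathfrak R^\circ_m(\epsilon)$ is its oblivious counterpart.

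For $\gamma=1/2$ and the least favorable hypothesis set, (1) gives the exponent $d/(2d+1)$ for $\beta_\Pi$ and $\min\{1/2,\,d/(d+1)\}$ for $\phi_\Pi$, for all $d>0$. It also leads to a hypothesis set and a profile, both depending on $T$, for which $G_\beta$ is at least of order $T^{-5/12}$ while $G_\circ$ is at most $T^{-1/2}$ up to logarithms.

Most earlier work assumes ordinary mixing. Yu (1994) and Mohri and Rostamizadeh (2009) use a single block length. Doukhan et al (1995) vary the block length along a chaining argument. Deb and Mukherjee (2024), whose work is closest to ours, obtain rates for algebraic mixing under entropy conditions, with lower bounds for particular classes. Brock and Nagler (2026) prove a lower bound for a block-dependent model, and observe that the least favorable dependence structure for a given problem is generally unclear. Under one-point conditions, the bounds of Agarwal and Duchi (2013) and Abélès et al (2025) divide the sample size by a lag at which dependence has become small. We know of no earlier matching bounds for an arbitrary hypothesis set under one-point mixing.

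Section 2 introduces the complexity measure. Section 3 proves the lower bounds in (1), and Section 4 proves the upper bounds. Algebraic rates are computed in Section 5. Section 6 separates the two kinds of mixing, and shows that the block bound of Kuznetsov and Mohri (2017) does not extend to one-point coefficients.

## 2 Selective Rademacher Complexity

Let $F=\{\ell(h,\cdot)-\mathcal L_\Pi(h):h\in H\}$. For a finite signed measure $B$, write $|B|$ for its variation measure, $\|B\|_1=|B|(\mathcal Z)$ for its mass, and $\|B\|=\sup_{f\in F}|\int f\,dB|$. Then $\|\Pi\|=0$ and $T\Phi=\|\sum_t\delta_{Z_t}\|$. Since $\mathcal Z$ is standard Borel, the conditional laws, densities and Hahn decompositions below have jointly measurable versions.

Let $X_1,X_2,\dots$ be i.i.d. with law $\Pi$, and let $\sigma_1,\sigma_2,\dots$ be independent Rademacher signs. A *selection rule* reads the points in order and decides whether to accept each one. Its decision $\theta_i\in\{0,1\}$ may depend on $X_1,\dots,X_i$, on the signs of the points already accepted, and on an independent seed. A rule of length $m$ has *rate* $\frac1m\mathbb E\sum_{i\le m}\theta_i$. For $\epsilon\in[0,1]$, the *selective Rademacher complexity* is
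$$\mathfrak R_m(\epsilon)=\frac1m\sup\ \mathbb E\Big\|\sum_{i=1}^m\theta_i\sigma_i\delta_{X_i}\Big\|,$$
where the supremum is over rules of rate at most $\epsilon$.

A rule is *oblivious* if it accepts each $X_i$ independently with probability $g(X_i)$, for a fixed function $g$. Restricting the supremum to such rules defines $\mathfrak R_m^\circ(\epsilon)$. Accepting every point gives the usual two-sided Rademacher complexity $\mathfrak R_m$ of $F$. The definition is a variant of the sequential complexity for constrained adversaries of Rakhlin et al (2011).

**Lemma 1** *Let $0<\epsilon\le1$.*

1. *We have $\epsilon\mathfrak R_m\le\mathfrak R_m^\circ(\epsilon)\le\mathfrak R_m(\epsilon)\le\min\{\epsilon,\mathfrak R_m\}$. In particular, $\mathfrak R^\circ_m(1)=\mathfrak R_m(1)=\mathfrak R_m$.*
2. *$\mathfrak R^\circ_m(\epsilon)$ is non-increasing in $m$, and $m\mathfrak R^\circ_m(\epsilon)$ is non-decreasing in $m$.*
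3. *Suppose a rule reads a random number $N$ of points, deciding from its history whether to continue. If $\mathbb EN\le cm$ and $\mathbb E\sum_{i\le N}\theta_i\le c\epsilon m$, then*
$$\mathbb E\Big\|\sum_{i\le N}\theta_i\sigma_i\delta_{X_i}\Big\|\le(2c+1)\,m\,\mathfrak R_m(\epsilon).$$

*Proof* For the first inequality, take $g\equiv\epsilon$ and apply Jensen's inequality. The bound by $\epsilon$ holds because $|f|\le1$. The bound by $\mathfrak R_m$ follows from a standard reflection. Given the points and the seed, the signs $\sigma_i'=(2\theta_i-1)\sigma_i$ are again independent and uniform, and $\theta_i\sigma_i=(\sigma_i+\sigma_i')/2$.

For an oblivious rule, the summands are i.i.d. and symmetric. The average of $m+1$ of them is the mean of its leave-one-out averages, and the sum of $m$ of them is a conditional expectation of the sum of $m+1$. This proves the second claim.

For the third, a rule of rate $e>\epsilon$ can be run with probability $\epsilon/e$. Hence $\mathfrak R_m(e)\le(1+e/\epsilon)\mathfrak R_m(\epsilon)$ for all $e$. Cut the stream into chunks of $m$ points. The expected number of chunks started is at most $c+1$. Given the history at its start, chunk $l$ is processed by a rule of some rate $e_l$, and $\mathbb E\sum_le_l\le c\epsilon$. Summing over the chunks started gives the claim. □

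The next lemma takes the place of sub-sample selection. Its proof combines Maurey's sampling argument (Pisier, 1981) with the rejection sampling used for smoothed adversaries by Haghtalab et al (2021) and Block et al (2022).

**Lemma 2** *Let $B_1,\dots,B_K$ be random signed measures adapted to a filtration $(\mathcal G_k)$. Suppose that, for positive constants $w$ and $c_k$,*
$$\mathbb E[B_k|\mathcal G_{k-1}]=0,\qquad\|B_k\|_1\le w,\qquad\mathbb E\big[|B_k|\,\big|\,\mathcal G_{k-1}\big]\le c_k\Pi .$$
*If $\sum_kc_k\le cwm$ and $\sum_k\mathbb E\|B_k\|_1\le cw\epsilon m$, then*
$$\mathbb E\Big\|\sum_kB_k\Big\|\le(2c+1)\,wm\,\mathfrak R_m(\epsilon).$$
*If the $B_k$ are independent, the left-hand side is also at most $2(c+1)\,wm\,\mathfrak R_m^\circ(\epsilon)$.*

*Proof* Let $B_k^+$ and $B_k^-$ be the positive and negative parts of $B_k$. Using fresh randomness, let $Y_k=\pm\delta_z$ with probability $B_k^\pm(dz)/w$, and let $Y_k=0$ with the remaining probability. By Jensen's inequality, $\mathbb E\|\sum B_k\|\le w\,\mathbb E\|\sum Y_k\|$.

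The measures $B_k^+$ and $B_k^-$ have the same conditional mean. Therefore, given $Y_1,\dots,Y_{k-1}$, the atom $Y_k$ has a uniform sign independent of its location. The location follows a sub-probability measure $\nu_k\le(c_k/w)\Pi$.

A selection rule can generate a sequence with this law. In round $k$ it does nothing with probability $1-\|\nu_k\|_1$. Otherwise it reads points until one is accepted, accepting $x$ with probability $\frac w{c_k}\frac{d\nu_k}{d\Pi}(x)$. The round reads at most $c_k/w$ points in expectation, and accepts one with overall probability $\mathbb E\|B_k\|_1/w$. Lemma 1 now gives the first bound.

If the $B_k$ are independent, so are the $Y_k$, and $\nu=\sum_k\nu_k$ is deterministic. Replace each $Y_k$ by the sum of a Poisson(1) number of independent copies. Given the first copies, the new sum has conditional mean $(1-1/e)\sum Y_k$, so its expected norm is at least $\frac12\mathbb E\|\sum Y_k\|$. Its atoms form a Poisson process of intensity $\nu$ with independent signs. They can therefore be obtained by reading a Poisson($cm$) number of points and accepting with probability $g=\frac1{cm}\frac{d\nu}{d\Pi}$. This oblivious rule has rate at most $\epsilon$. Cutting the stream into chunks of length $m$ bounds the expected norm by $(c+1)m\mathfrak R^\circ_m(\epsilon)$. □

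## 3 Lower Bounds

We now turn selection rules into mixing processes. Each accepted point is repeated throughout a block, and the rest of the distribution is adjusted so that no single observation is biased before the block begins. Rare long repetitions are a classical source of counterexamples for mixing sequences (Doukhan et al, 1994). Under one-point mixing, the region from which the repeated point is drawn may depend on the entire past.

**Lemma 3** *Let $aK\le T$ and $0<\rho\le1/2$. Let $Y_1,\dots,Y_K$ be adapted to $(\mathcal G_k)$, each equal to zero or to some $\pm\delta_z$. Assume that $Y_k$ is symmetric given $\mathcal G_{k-1}$, that $\rho\,\mathbb E[|Y_k|\mid\mathcal G_{k-1}]\le\Pi$, and that $\mathbb P(Y_k\ne0)\le p$. Then there is a process with marginals $\Pi$ such that*
$$\mathbb E[\Phi]\ge\frac{a\rho}{2T}\,\mathbb E\Big\|\sum_kY_k\Big\|,\qquad\phi_\Pi(i)\le2\rho\,\mathbf 1_{i<a},\qquad\beta_\Pi(i)\le p\,\mathbf 1_{i<a}.$$
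*If the $Y_k$ are independent and generate the filtration, then also $\beta(i)\le p\,\mathbf 1_{i<a}$.*

*Proof* By symmetry, $Y_k^+$ and $Y_k^-$ have a common conditional mean $\nu_k$, and $\rho\nu_k\le\Pi/2$. We have $Y_k=(Y_k^+-\nu_k)-(Y_k^--\nu_k)$. After exchanging the two signs if necessary,
$$\mathbb E\Big\|\sum_k(Y_k^+-\nu_k)\Big\|\ge\frac12\,\mathbb E\Big\|\sum_kY_k\Big\|.$$
Define
$$Q_k=\Pi+\rho\big(Y_k^+-\|Y_k^+\|_1\Pi\big)-\rho\big(\nu_k-\|\nu_k\|_1\Pi\big).$$
This is a probability measure, since it has total mass one and dominates $(1-\rho)\Pi-\rho\nu_k\ge0$. Moreover, $\mathbb E[Q_k|\mathcal G_{k-1}]=\Pi$.

Given $\mathcal G_K$, draw all the $Z_t$ independently. Use the law $Q_k$ on the block $(k-1)a<t\le ka$, and the law $\Pi$ outside these $K$ blocks. The conditional mean of $\sum_{t=1}^T\delta_{Z_t}$ is $a\rho\sum_k(Y_k^+-\nu_k)$ plus a multiple of $\Pi$. Jensen's inequality gives the bound on $\mathbb E[\Phi]$.

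The law of $Z_{t+i}$ given $\mathbf Z_{-\infty}^t$ is exactly $\Pi$ unless $t$ and $t+i$ lie in the same block $k$. In that case $i<a$, and the law is $\mathbb E[Q_k|\mathbf Z_{-\infty}^t]$. Now
$$\|Q_k-\Pi\|_{\rm TV}\le\rho\big(\|Y_k^+\|_1+\|\nu_k\|_1\big),$$
which is at most $2\rho$ and has mean at most $\rho p$. This proves the one-point bounds.

In the independent case, the blocks are independent. Across a cut inside block $k$, past and future are independent given $Y_k^+$. Let $\Lambda$ be their joint law given $Y_k^+=0$. Both their unconditional joint law and the product of their marginals dominate $\mathbb P(Y_k^+=0)^2\Lambda$. The distance between the two is thus at most $1-(1-p/2)^2\le p$. □

**Theorem 1** *For every $H$, $\Pi$, profile and $T$,*
$$G_\beta\ge\Gamma_\beta/36,\qquad G_\phi\ge\Gamma_\phi/32,\qquad G_\circ\ge\Gamma_\circ/8.$$

*Proof* Fix $a\le T$ with $\epsilon=\epsilon_a>0$, and let $K=\lfloor T/a\rfloor\ge T/(2a)$. Coefficients bounded by $\epsilon\mathbf 1_{i<a}$ obey the profile.

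*The bound on $G_\circ$.* Take an oblivious rule of length $K$ and rate at most $\epsilon$. Apply Lemma 3 to $Y_k=\theta_k\sigma_k\delta_{X_k}$, with $\rho=1/2$ and $p=\epsilon$. Together with Lemma 1, this gives
$$G_\circ\ge\frac{aK}{4T}\,\mathfrak R_K^\circ(\epsilon)\ge\frac18\,\mathfrak R^\circ_{\lceil T/a\rceil}(\epsilon).$$

*The bound on $G_\beta$.* Take any rule of length $n=\lceil K/2\rceil$ and rate at most $\epsilon$. Let it read one point per round, starting after an independent delay that is uniform on $\{0,\dots,K-n\}$. Put $Y_k=0$ in the other rounds. There are at least $n$ possible delays, so each round accepts a point with probability at most $\epsilon$. Lemma 3 with $\rho=1/2$ gives $G_\beta\ge\frac{an}{4T}\mathfrak R_n(\epsilon)$. Since $m=\lceil T/a\rceil\le4n$, Lemma 1 gives $m\mathfrak R_m(\epsilon)\le9n\mathfrak R_n(\epsilon)$. Hence $G_\beta\ge\mathfrak R_m(\epsilon)/36$.

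*The bound on $G_\phi$.* Take a rule of length $m=\lceil T/(a\epsilon)\rceil$ and rate at most $\epsilon$, and let $V$ be the expected norm of its signed sum. Divide its run into rounds. A round ends when a point is accepted, when $q=\lceil1/\epsilon\rceil$ points have been read, or when the stream ends. The expected number of rounds is at most $2\epsilon m+1\le7K$.

Group the rounds into batches of $K$, padding with empty rounds. At most 8 batches are started in expectation. Hence, for some batch and some history at its start, the signed sum over the batch has conditional expected norm at least $V/8$.

Fix that history, and let $Y_k$ be the signed atom accepted in round $k$ of the batch, or zero. Then $\mathbb E[|Y_k|\mid\mathcal G_{k-1}]\le q\Pi\le2\Pi/\epsilon$. Lemma 3 applies with $\rho=\epsilon/2$ and gives
$$G_\phi\ge\frac{a\epsilon V}{32T}\ge\frac V{32m}.$$
Taking the supremum over rules completes the proof. □

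The last two constructions explain why the sample sizes in (1) differ. A bound on $\beta_\Pi$ allows a fraction $\epsilon$ of the blocks to repeat a point about $a$ times. A bound on $\phi_\Pi$ allows every block to repeat a point, but only about $a\epsilon$ times.

## 4 Matching Generalization Bounds

We next show that no admissible process is worse than those of Section 3 by more than logarithmic factors. Fix a process with marginals $\Pi$, and let $J=\lceil\log_2T\rceil$. Put $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$, which is trivial for $t\le0$. For $1\le t\le T$ and $0\le j\le J$, let $\mu_t^j$ be the law of $Z_t$ given $\mathcal F_{t-2^j}$, and let $\Delta_t^j=\|\mu_t^j-\Pi\|_{\rm TV}$. Note that $\mu_t^J=\Pi$.

Dyadic martingale decompositions are familiar for scalar sums (Peligrad and Utev, 2005). The obstacle here is that $\mu_t^j$ need not be dominated by a multiple of $\Pi$, so Lemma 2 does not apply to the differences $\mu_t^j-\mu_t^{j+1}$. We therefore stop the decomposition separately at each location, in the manner of Gundy (1968).

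For $j<J$, choose an $\mathcal F_{t-2^j}$-measurable set $E_t^j$ such that $\mu_t^j\ge2\Pi$ on $E_t^j$ and $\mu_t^j\le2\Pi$ off it. Put
$$S_t^j=\mathcal Z\setminus\bigcup_{j\le i<J}E_t^i,\qquad A_t^j=S_t^{j+1}\setminus S_t^j\subseteq E_t^j,$$
and define the restricted measures
$$D_t=(\delta_{Z_t}-\mu_t^0)\big|_{S_t^0},\qquad U_t^j=(\mu_t^j-\mu_t^{j+1})\big|_{S_t^{j+1}},\qquad V_t^j=(\delta_{Z_t}-\mu_t^j)\big|_{A_t^j}.$$

**Lemma 4** *We have $\delta_{Z_t}-\Pi=D_t+\sum_{j<J}(U_t^j+V_t^j)$. In addition:*

1. *Given $\mathcal F_{t-1}$, $D_t$ has mean zero and $|D_t|$ has mean at most $4\Pi$.*
2. *Given $\mathcal F_{t-2^{j+1}}$, both $U_t^j$ and $V_t^j$ have mean zero. The measures $|U_t^j|$ and $(\delta_{Z_t}+\mu_t^j)|_{A_t^j}$ each have conditional mean at most $4\Pi$.*
3. *$\Pi(A_t^j)\le\Delta_t^j$, $\ \mu_t^j(A_t^j)\le2\Delta_t^j$, and $\|U_t^j\|_1\le2\Delta_t^j+2\Delta_t^{j+1}$.*

*Proof* The sets $S_t^0,A_t^0,\dots,A_t^{J-1}$ partition $\mathcal Z$. On $A_t^i$, the only terms present are $V_t^i$ and the $U_t^j$ with $j\ge i$, and they telescope to $\delta_{Z_t}-\Pi$. On $S_t^0$, the same holds for $D_t$ and all the $U_t^j$.

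The set $S_t^j$ is $\mathcal F_{t-2^j}$-measurable, and $\mu_t^j\le2\Pi$ on it. The set $A_t^j$ is $\mathcal F_{t-2^j}$-measurable and lies in $S_t^{j+1}$. The first two claims now follow from the tower property.

On $A_t^j$ we have $\Pi\le\mu_t^j/2\le\mu_t^j-\Pi$. This and the triangle inequality give the third claim. □

**Theorem 2** *For every $H$, $\Pi$, profile and $T\ge2$,*
$$G_\beta\le C\,\Gamma_\beta\log T,\qquad G_\phi\le C\,\Gamma_\phi\log^3T,\qquad G_\circ\le C\,\Gamma_\circ\log^3T.$$

*Proof* Taking $a=1$ in (1) shows that each $\Gamma$ is at least $\mathfrak R_T$. Lemma 2 with $w=c=2$, $m=T$ and $\epsilon=1$ gives $\mathbb E\|\sum_tD_t\|\le10T\mathfrak R_T$.

For the two one-point bounds, fix $j<J$, put $a=2^j$ and $\epsilon=\epsilon_a$, and drop the superscript $j$. By convexity, $\Delta_t^j$ and $\Delta_t^{j+1}$ are at most $\epsilon$. This holds in expectation for $\beta_\Pi$, and almost surely for $\phi_\Pi$. If $\epsilon=0$, the terms at this scale vanish, so assume $\epsilon>0$.

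Let $I_k=\{t\le T:(k-1)a<t\le ka\}$. Sums over $I_k$ are $\mathcal F_{ka}$-measurable. For $t\in I_k$, the second claim of Lemma 4 remains true given $\mathcal F_{(k-3)a}$. We may therefore apply Lemma 2 to each residue class of $k$ modulo 3.

*The bound on $G_\beta$.* Let $B_k=\sum_{t\in I_k}(U_t+V_t)$. Lemma 4 allows $w=4a$ and $c_k=8|I_k|$, and gives $\mathbb E\|B_k\|_1\le8\epsilon|I_k|$. Lemma 2 with $m=\lceil T/a\rceil$ and $c=2$ yields $\mathbb E\|\sum_kB_k\|\le CT\Gamma_\beta$. Summing over the $J$ scales proves the claim.

*The bound on $G_\phi$.* The block sums of $U_t$ now have mass at most $w=4a\epsilon$. Lemma 2 with $c_k=4|I_k|$, $m=\lceil T/(a\epsilon)\rceil$ and $c=1$ gives $\mathbb E\|\sum_tU_t\|\le CT\Gamma_\phi$.

To treat $V_t$, call $t$ a *hit* if $Z_t\in A_t$. Let $n_u$ be the number of hits after time $u$ in the block of $u$, and put $L=\sum_{i\le a}\epsilon_i$. If $u<t$ lie in the same block, then $A_t$ is $\mathcal F_u$-measurable, and so
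$$\mathbb P(Z_t\in A_t\mid\mathcal F_u)\le\Pi(A_t)+\epsilon_{t-u+1}\le2\epsilon_{t-u+1}.$$
Hence $\mathbb E[n_u|\mathcal F_u]\le2L$. Apply Markov's inequality at time $u$, and again after every $\lceil4L\rceil$ further hits. This gives
$$\mathbb P\big(n_u\ge J\lceil4L\rceil\ \big|\ \mathcal F_u\big)\le2^{-J}\le1/T.\tag{2}$$

Let $N_k$ be the sum of $\delta_{Z_t}$ over the hits $t\in I_k$ with $n_t\ge J\lceil4L\rceil$. By (2) and Lemma 1,
$$\sum_k\mathbb E\|N_k\|\le\int\sup_{f\in F}|f|\,d\Pi=\mathfrak R_1\le T\mathfrak R_T.$$
Put $W_k=\sum_{t\in I_k}V_t-N_k$ and $B_k=W_k-\mathbb E[W_k|\mathcal F_{(k-3)a}]$. Then
$$\sum_{t\in I_k}V_t=B_k+N_k-\mathbb E[N_k|\mathcal F_{(k-3)a}].$$
The last two terms contribute at most $2T\mathfrak R_T$ in total.

At most $J\lceil4L\rceil$ hits remain in $W_k$, and $\sum_{t\in I_k}\mu_t(A_t)\le2a\epsilon\le2L$. Therefore $\|B_k\|_1\le14JL$. By Lemma 4, we can take $c_k=8|I_k|$, and $\mathbb E\|B_k\|_1\le8\epsilon|I_k|$.

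Let $b$ maximize $i\epsilon_i$ over $i\le a$. Then $\epsilon\le\epsilon_b$, and
$$L\le b\epsilon_b\sum_{i\le a}\frac1i\le Jb\epsilon_b.$$
Apply Lemma 2 with $w=14J^2b\epsilon_b$, $m=\lceil T/(b\epsilon_b)\rceil$, $c=1$ and rate $\epsilon_b$. It gives $\mathbb E\|\sum_kB_k\|\le CJ^2T\Gamma_\phi$. Summing over the scales proves the claim.

*The bound on $G_\circ$.* We use a Cantor-type deletion, as in Merlevède et al (2009). For each $0\le l<J$, delete the last $\lfloor2^l/(2J)\rfloor$ indices of every dyadic interval of length $2^l$. At most half of any initial segment of the positive integers is deleted. In a dyadic interval of length $2^{l+1}$, the surviving indices of the two halves are at distance at least $a_l=\lfloor2^l/(2J)\rfloor+1$.

Let $\mathbf Z^{(l)}$ be a process on the surviving indices in $\{1,\dots,T\}$ whose dyadic intervals of length $2^l$ are independent, each with its original law. Thus $\mathbf Z^{(J)}$ is the original process on these indices, and $\mathbf Z^{(0)}$ is i.i.d. Couple $\mathbf Z^{(l+1)}$ and $\mathbf Z^{(l)}$ independently on each dyadic interval $I$ of length $2^{l+1}$, so that they differ there with probability at most $\beta(a_l)\le\epsilon_{a_l}$.

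Let $B_I$ be the difference between the two sums of point masses on $I$, and let $n_I$ be the number of surviving indices in $I$. The $B_I$ are independent and centered, and
$$\|B_I\|_1\le2^{l+2}\le8Ja_l,\qquad\mathbb E|B_I|\le2n_I\Pi,\qquad\mathbb E\|B_I\|_1\le2n_I\epsilon_{a_l}.$$
The independent case of Lemma 2, with $w=8Ja_l$, $m=\lceil T/a_l\rceil$ and $c=1$, gives $\mathbb E\|\sum_IB_I\|\le CJT\Gamma_\circ$. By symmetrization, $\mathbf Z^{(0)}$ contributes at most $2T\mathfrak R_T$. The surviving indices therefore contribute at most $CJ^2T\Gamma_\circ$ to $T\,\mathbb E[\Phi]$.

Renumber the deleted indices consecutively. This subsequence still obeys the profile and has at most $T$ terms, so the same estimates apply to it. After at most $J+1$ repetitions, no index remains. □

The one-point bounds extend to a process started at time 1 away from $\Pi$, provided the coefficients also cover $t=0$. Pass each $Z_t$ through an independent maximal coupling of its law with $\Pi$. This changes $\mathbb E[\Phi]$ by at most $\frac1T\sum_{t\le T}\epsilon_{t+1}$. It at most doubles the coefficients, which by Lemma 1 changes $\Gamma_\beta$ and $\Gamma_\phi$ by at most a constant factor.

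## 5 Rates for Algebraic Mixing

Throughout this section, $\epsilon_a=a^{-d}$ with $d>0$, and $0<\gamma\le1/2$. A quantity *has exponent* $\kappa$ if it lies between positive constant multiples of $T^{-\kappa}$ and $T^{-\kappa}\log^3T$.

We begin with a fixed hypothesis set whose classical and sequential complexities are of the same order. The sequential complexity of Rakhlin et al (2015) is
$$\mathfrak R_n^{\rm seq}=\frac1n\sup\ \mathbb E\Big\|\sum_{t\le n}\sigma_t\delta_{z_t(\sigma_1,\dots,\sigma_{t-1})}\Big\|,$$
where the supremum is over all maps $z_1,\dots,z_n$.

**Corollary 1** *Suppose that $\mathfrak R_n\ge c_1n^{-\gamma}$ and $\mathfrak R_n^{\rm seq}\le c_2n^{-\gamma}$ for all $n$, with $c_1,c_2>0$. Then $G_\beta$ and $G_\circ$ have exponent $\min\{\gamma,\,d/(d+1)\}$, and $G_\phi$ has exponent $\min\{\gamma,d\}$.*

*Proof* We show that $\mathfrak R_m(\epsilon)$ and $\mathfrak R_m^\circ(\epsilon)$ are both of order $\epsilon(1+\epsilon m)^{-\gamma}$. The rule $g\equiv\epsilon$ accepts a binomial number $N$ of points. By Hölder's inequality,
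$$m\mathfrak R_m^\circ(\epsilon)\ge c_1\mathbb E[N^{1-\gamma}]\ge c_1\frac{(\mathbb EN)^{1+\gamma}}{(\mathbb EN^2)^\gamma}\ge c_1\epsilon m(1+\epsilon m)^{-\gamma}.$$

For the upper bound, group the points accepted by a rule into batches of $n=\lceil\epsilon m\rceil$. At most two batches are started in expectation. Given the stream and the seed, each accepted point is a function of the earlier signs. Completing a partial batch can only increase its expected norm. Thus $m\mathfrak R_m(\epsilon)\le\min\{\epsilon m,\,2n\mathfrak R_n^{\rm seq}\}$.

It follows that $\Gamma_\beta$ and $\Gamma_\circ$ are of order $\max_aa^{-d}\min\{1,(a^{1+d}/T)^\gamma\}$. This maximum is attained, up to constants, at $a=1$ or near $a=T^{1/(1+d)}$. Similarly, $\Gamma_\phi$ is of order $\max_aa^{-d}(a/T)^\gamma$, which is attained at $a=1$ or $a=T$. □

The transition at $\gamma=d/(d+1)$ agrees with the one found for ordinary mixing by Deb and Mukherjee (2024). A bound that sees the hypothesis set only through its Rademacher complexities under $\Pi$, as Theorem 4 of Kuznetsov and Mohri (2017) does, faces a stronger limitation.

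**Corollary 2** *For each $T$, take suprema over all $H$, $\ell$ and $\Pi$ such that $\mathfrak R_n\le n^{-\gamma}$ for every $n$. The suprema of $G_\beta$ and $G_\circ$ have exponent $\frac{\gamma d}{\gamma+d}$. The supremum of $G_\phi$ has exponent $\frac{\gamma d}{\gamma+d-\gamma d}$ if $d<1$, and exponent $\gamma$ if $d\ge1$.*

*Proof* Fix $m$ and $\epsilon$, and let $\eta=\min\{\epsilon,m^{-\gamma}\}$. Lemma 1 gives $\mathfrak R_m(\epsilon)\le\eta$. We construct an admissible example with $\mathfrak R^\circ_m(\epsilon)\ge\eta/(2e)$.

Let $N=\lceil\eta m\rceil$. Under $\Pi$, the input $x$ equals each of $1,\dots,N$ with probability $\eta/N$, and equals 0 otherwise. The label $y$ is an independent uniform sign. Let $H$ consist of all $h$ with $h(0)=0$ and values $\pm1$ elsewhere, and use the loss $|h(x)-y|/2$. Then
$$\mathfrak R_n=\frac1{2n}\sum_{x=1}^N\mathbb E\Big|\sum_{i\le n:\,x_i=x}\sigma_i\Big|\le\frac12\min\Big\{\eta,\sqrt{N\eta/n}\Big\}.$$
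If $N=1$, this is at most $n^{-1/2}$. Otherwise $N\le2\eta m$, and it is at most $\eta\min\{1,\sqrt{m/n}\}\le n^{-\gamma}$.

Now accept exactly the points with $x\ne0$. Since $\eta/N\le1/m$, each nonzero input appears exactly once among $m$ points with probability at least $m\eta/(eN)$. Hence $\mathfrak R_m^\circ(\epsilon)\ge\eta/(2e)$.

The suprema of $\Gamma_\beta$ and $\Gamma_\circ$ are therefore of order $\max_a\min\{a^{-d},(a/T)^\gamma\}$. That of $\Gamma_\phi$ is of order $\max_a\min\{a^{-d},(a^{1-d}/T)^\gamma\}$. The last maximum is attained at $a=1$ when $d\ge1$. In the other cases, equating the two terms gives the stated exponent. □

The condition $d>1$ is thus unnecessary for a polynomial rate, and the exponent $\gamma(1-1/d)$ is never optimal. Under $\beta_\Pi$, no algebraic decay guarantees the i.i.d. exponent for all these classes. Under $\phi_\Pi$, the i.i.d. exponent is guaranteed exactly when $d\ge1$.

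## 6 One-Point Mixing and Ordinary Mixing

In Section 5, $G_\beta$ and $G_\circ$ had the same exponents. We now show that they can differ polynomially, so adaptivity cannot be removed from the first line of (1).

We use a standard consequence of Bernstein's inequality (Boucheron et al, 2013, Chapter 2). Consider $N$ sums, each with variance at most $v$ and with independent centered terms bounded by $B$. Their largest absolute value has expectation at most
$$\sqrt{2v\log(2N)}+B\log(2N).\tag{3}$$

**Theorem 3** *Let $r\ge64$ be an integer and $T=r^6$. Let $\epsilon_a=r^{-2}$ for $2\le a\le r^2$, and $\epsilon_a=0$ for $a>r^2$. There are a finite hypothesis set and a distribution $\Pi$ on a finite space such that*
$$G_\beta\ge T^{-5/12}/288\qquad\text{and}\qquad G_\circ\le C\,T^{-1/2}\log^{7/2}T.$$

*Proof* Put $\epsilon=r^{-2}$ and $m=r^4$. The *nodes* of a binary tree are the sign strings of length less than $r$. A point $x$ has one coordinate $x_v\in\{-1,0,1\}$ for each node $v$. Under $\Pi$, these coordinates are independent, symmetric, and nonzero with probability $\epsilon$. For $s\in\{\pm1\}^r$, let
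$$h_s(x)=\operatorname{sgn}\Big(\sum_{k=1}^rs_k\,x_{s_1\cdots s_{k-1}}\Big),\qquad\operatorname{sgn}(0)=0.$$
Take $H=\{\pm h_s\}$ and $\ell(h,x)=(1-h(x))/2$. By symmetry, $F=\{\pm h_s/2\}$.

*An adaptive rule.* Divide the $m$ points into $r$ stages of $r^3$ points each. In stage $k$, let $v=s_1\cdots s_{k-1}$ and accept exactly the points with $x_v\ne0$. Then let $s_k$ be the sign of the sum $\Sigma_k=\sum_i\sigma_iX_{i,v}$ over the stage, with $s_k=1$ in case of a tie. This rule has rate $\epsilon$. Since $\mathbb E\Sigma_k^2=r$ and $\mathbb E\Sigma_k^4\le4r^2$, Hölder's inequality gives $\mathbb E|\Sigma_k|\ge\sqrt r/2$.

The rule inspects only one coordinate of each point. Hence the expected number of accepted points with a second nonzero coordinate on the final path is at most $\epsilon m\cdot r\epsilon=r$. Every other point accepted in stage $k$ satisfies $h_s(x)=s_kx_v$. It follows that
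$$\mathbb E\sum_i\theta_i\sigma_ih_s(X_i)\ge r^{3/2}/2-2r\ge r^{3/2}/4.$$
Thus $\mathfrak R_m(\epsilon)\ge r^{-5/2}/8$. Theorem 1, with $a=r^2$, gives the first claim.

*Oblivious rules.* Fix $g$ with values in $[0,1]$ and $\bar g=\int g\,d\Pi\le\epsilon$. Let $p_v=\int g\mathbf 1_{x_v\ne0}\,d\Pi$. The functions $\mathbf 1_{x_v\ne0}-\epsilon$ are orthogonal and have squared norm at most $\epsilon$. By Bessel's inequality,
$$\sum_v(p_v-\epsilon\bar g)^2\le\epsilon\int g^2\,d\Pi\le\epsilon^2.$$
Call $v$ *heavy* if $p_v>2\epsilon^2$. There are at most $\epsilon^{-2}=r^4$ heavy nodes.

Define $h'_s$ like $h_s$, but using only the heavy nodes on the path. The last heavy node and the sign following it determine $h_s'$, so there are at most $2r^4+1$ such functions. Each sum $\sum_i\theta_i\sigma_ih'_s(X_i)$ has variance at most $\epsilon m=r^2$. By (3), these sums contribute at most $Cr\sqrt{\log r}$.

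The difference $h_s-h_s'$ is bounded by 2. It vanishes unless some node on the path that is not heavy has a nonzero coordinate. The corresponding sum therefore has variance at most $4m\cdot r\cdot2\epsilon^2=8r$. By (3), these $2^r$ sums contribute at most $Cr$. Hence
$$\mathfrak R_m^\circ(\epsilon)\le Cr^{-3}\sqrt{\log r}.$$

By Lemma 1, this bounds every term of $\Gamma_\circ$ with $2\le a\le r^2$. For $a=1$, we have $\int h_s^2\,d\Pi\le r\epsilon=1/r$, so (3) gives $\mathfrak R_T\le Cr^{-3}$. Theorem 2 now gives the second claim. □

The distinction also affects a bound in the literature. Theorem 1 of Kuznetsov and Mohri (2017) bounds the one-sided gap by three terms: twice the Rademacher complexity of independent copies of alternate blocks, a discrepancy, and a confidence term. For blocks of length 2 with $\beta(2)=0$, the confidence term is $O(T^{-1/2})$ at fixed confidence. The theorem is proved for ordinary coefficients. The following example shows that its announced extension to one-point coefficients is false.

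**Proposition 1** *For every $T=4m$, there are a hypothesis set and a process with identical marginals and $\phi_\Pi(2)=0$ such that the following hold. The block Rademacher complexities for blocks of length 2 are at most $1/m$. Almost surely, some hypothesis has empirical loss 0 and expected loss $1/2$.*

*Proof* Let $\Pi$ be uniform on $[0,1]\times\{\pm1\}^{m^2}$. Take the hypotheses $h(u,v)=g(u)v_j$, where $j\le m^2$ and $g$ is a sign-valued step function with rational breakpoints. Use the loss $(1-h)/2$. Every hypothesis has expected loss $1/2$.

Draw a hidden index $\tau$ uniformly from $\{1,\dots,m^2\}$. Let the points $Z_{2i-1}=(u_i,v_i)$ be i.i.d. with law $\Pi$, independently of $\tau$. Obtain $Z_{2i}$ from $Z_{2i-1}$ by negating every coordinate of $v_i$ except coordinate $\tau$. Given $\tau$, the pairs are independent and every point has law $\Pi$. Hence $\phi_\Pi(2)=0$, and the discrepancy is zero. The $u_i$ are almost surely distinct, so choosing $j=\tau$ and $g(u_i)=v_{i,\tau}$ gives empirical loss 0.

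In contrast, $m$ independent copies of a block have independent hidden indices $\tau_1,\dots,\tau_m$. The total loss on copy $i$ is $1-g(u_i)v_{i,j}\mathbf 1_{\tau_i=j}$. The block complexity is the expected supremum of the Rademacher-signed sum of these losses, divided by $2m$. It is therefore at most
$$\frac1{2m}\,\mathbb E\max_j\#\{i:\tau_i=j\}\le\frac1{2m}\Big(1+\binom m2\frac1{m^2}\Big)\le\frac1m.\qquad\square$$

This example does not affect the sub-sample bounds of Kuznetsov and Mohri (2017), which use only one observation from each block.

## 7 Conclusion

For bounded losses and countable hypothesis sets, we identified the worst-case expected gap of asymptotically stationary processes up to a factor $O(\log^3T)$. Within that factor, the least favorable process uses one block length and repeats one selected point in each block. One-point mixing lets this selection adapt to the past, which can make generalization polynomially slower than under ordinary mixing with the same coefficients.

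The processes in our lower bounds depend on $T$ and need not be stationary. We have not determined the best power of the logarithm, the largest possible ratio $G_\beta/G_\circ$, or the corresponding results at a prescribed confidence level.

## References

Abélès B, Clerico E, Neu G (2025) Generalization bounds for mixing processes via delayed online-to-PAC conversions. In: Algorithmic Learning Theory

Agarwal A, Duchi J (2013) The generalization ability of online algorithms for dependent data. IEEE Transactions on Information Theory 59(1):573–587

Block A, Dagan Y, Golowich N, Rakhlin A (2022) Smoothed online learning is as easy as statistical learning. In: Conference on Learning Theory

Boucheron S, Lugosi G, Massart P (2013) Concentration Inequalities. Oxford University Press

Brock T, Nagler T (2026) Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742

Deb N, Mukherjee D (2024) Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978

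Doukhan P, Massart P, Rio E (1994) The functional central limit theorem for strongly mixing processes. Annales de l'IHP Probabilités et Statistiques 30(1):63–82

Doukhan P, Massart P, Rio E (1995) Invariance principles for absolutely regular empirical processes. Annales de l'IHP Probabilités et Statistiques 31(2):393–427

Gundy RF (1968) A decomposition for $L^1$-bounded martingales. Annals of Mathematical Statistics 39(1):134–138

Haghtalab N, Roughgarden T, Shetty A (2021) Smoothed analysis with adaptive adversaries. In: IEEE Symposium on Foundations of Computer Science

Kuznetsov V, Mohri M (2017) Generalization bounds for non-stationary mixing processes. Machine Learning 106(1):93–117

Merlevède F, Peligrad M, Rio E (2009) Bernstein inequality and moderate deviations under strong mixing conditions. In: High Dimensional Probability V, pp 273–292

Mohri M, Rostamizadeh A (2009) Rademacher complexity bounds for non-i.i.d. processes. In: Advances in Neural Information Processing Systems 21, pp 1097–1104

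Peligrad M, Utev S (2005) A new maximal inequality and invariance principle for stationary sequences. Annals of Probability 33(2):798–815

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. In: Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique

Rakhlin A, Sridharan K, Tewari A (2011) Online learning: stochastic, constrained, and smoothed adversaries. In: Advances in Neural Information Processing Systems 24, pp 1764–1772

Rakhlin A, Sridharan K, Tewari A (2015) Sequential complexities and uniform martingale laws of large numbers. Probability Theory and Related Fields 161:111–153

Yu B (1994) Rates of convergence for empirical processes of stationary mixing sequences. Annals of Probability 22(1):94–116
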